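# Identifying Gated Gradient Node Representations from Network Flows: An Exact Spanning Tree Criterion on Bipartite Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

The gated gradient model learns $K$-dimensional node representations by fitting the flows on a set of training edges. Its authors found overfitting to be the main obstacle and left open how this depends on the graph. We study the question for flows generated by the model, with its logistic gate and generic parameters. On bipartite training graphs we answer it exactly, for every $K$. The training flows determine the representations, up to symmetries and finitely many choices, if and only if the graph has $2K$ edge-disjoint spanning trees. A held-out flow between the two node classes is determined up to finitely many values if and only if its endpoints lie in a common subgraph with this property. On arbitrary graphs $K$ trees are necessary, and $4K$ suffice provided at least $K$ edges must be deleted to make the graph bipartite. We also give a condition for recovery that is unique up to symmetries and stable under small noise. It holds for all $(4K+1)$-connected bipartite graphs, whereas connectivity $4K-1$ is not enough.

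## 1. Introduction

Representations learned from payment data are meant for downstream tasks such as detecting money laundering. For this they should be determined by the data. If a continuum of representations fits the training flows equally well, then the one that is learned reflects the initialisation and the regulariser as much as the accounts.

Ceylan et al. (2021) introduced the gated gradient model and the task of stationary flow prediction. They proved universal approximation for a flexible class of gates, and used a logistic gate in their experiments. The learned representations partly recovered the ground truth of synthetic flows, but overfitting limited generalisation. They hypothesised that the risk grows with sparsity and with a low clustering coefficient, and left the analysis to future work.

Counting parameters gives necessary conditions on the training graph. The difficulty is to prove that such conditions are sufficient. The gates on all edges at a node share that node's parameters, so the Jacobian may have hidden dependencies. For Euclidean distances, hidden dependencies make the analogous count fail from dimension three onwards.

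In this work we show that the gated gradient model has no hidden dependencies on bipartite graphs, such as networks of customers and merchants, in any dimension. Throughout, the flows come from the model with generic parameters, and the fitted model has the correct dimension $K$.

We contribute 1) an exact formula for the rank of the Jacobian on every bipartite graph, with a polynomial-time test for which held-out flows are determined up to finitely many values (Theorem 1 and Corollary 1), 2) a necessary and a sufficient condition on general graphs, whose tree counts differ by a factor of four (Theorem 2), 3) unique and stable recovery under a condition on node deletions (Theorem 3) and 4) a sharp threshold for random training splits of well-connected bipartite networks, with examples showing that the clustering coefficient does not govern identifiability (Sec. 8).

## 2. Background

For a partition $\mathcal P$ of the nodes of a graph $G=(V,E)$ with $n=|V|$, let $E(\mathcal P)$ be the set of edges between different parts. We use the following classical facts, which also hold for multigraphs (Tutte, 1961; Nash-Williams, 1961; Schrijver, 2003, Ch. 51).

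The largest number of edges in a union of $t$ forests of $G$ is

$$\min_{\mathcal P}\ \bigl\{|E(\mathcal P)|+t(n-|\mathcal P|)\bigr\}. \tag{1}$$

In particular, $G$ has $t$ edge-disjoint spanning trees if and only if $|E(\mathcal P)|\ge t(|\mathcal P|-1)$ for all $\mathcal P$. We then call $G$ *$t$-tree-connected*. Every $2t$-edge-connected graph is $t$-tree-connected.

Unions of $t$ forests are the independent sets of a matroid. Deleting any edge from one of its circuits leaves a $t$-tree-connected graph on the nodes of that circuit. Ranks in this matroid are computable in polynomial time (Gabow & Westermann, 1992).

## 3. Related Works

### 3.1. Node Embeddings and Matrix Completion

The universality theorem of Ceylan et al. (2021) and the exact embeddings of Chanpuriya et al. (2020) concern what a model can fit. We ask what a fit determines, and know of no earlier result on this for the gated gradient model. For inner product embeddings the question is that of low-rank matrix completion. Singer & Cucuringu (2010) and Király et al. (2015) studied it through the rank of a Jacobian, and Bernstein (2017) characterised the case of rank two.

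### 3.2. Rigidity

Theorem 1 is an analogue, in every dimension, of the characterisation of rigidity in the plane by Laman (1970). Spanning tree criteria are classical when each edge has its own independent coefficients (Whiteley, 1988). With coefficients shared through the nodes, Kitson & Power (2014) proved such a criterion in non-Euclidean $\ell_p$ planes.

Cruickshank et al. (2023) treat general algebraic measurements. Mohammadi et al. (2025) show that a matroid union bounds the rank of a sum of models, and that the bound can be strict. The upper bound in Theorem 1 is of this kind. Our contribution is the matching lower bound.

Tanigawa (2015) proved that Euclidean rigidity which survives the deletion of any node implies global rigidity. The hypothesis of Theorem 3 and the idea of varying one node come from there. For Euclidean rigidity in dimension $d$, the sharp connectivity threshold is $d(d+1)$ (Villányi, 2023). Our thresholds are linear in $K$.

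### 3.3. Logarithmic Forms

Draisma et al. (2020) show that an unexpected drop in the dimension of an amoeba forces a fixed rational subspace into its tangent spaces. The first step of Lemma 1 is a variant of this idea. It uses the classical linear independence of logarithmic differentials, as in Ax (1971). A rational subspace does not by itself give a combinatorial count, and natural counts for related products of varieties can fail (Antolini et al., 2025). We obtain the count by closing the gates at one node at a time.

## 4. Identifiability in Stationary Flow Prediction

Let $G=(V,E)$ be the simple graph of training edges, with $n$ nodes. The model has parameters $\theta=(\mathbf u_k,\mathbf z_k)_{k=1}^K$ with $\mathbf u_k,\mathbf z_k\in\mathbb R^V$. We call the index $k$ a *channel*. The flow from $i$ to $j$ is

$$f^{(ij)}(\theta)=\sum_{k=1}^K\sigma(u_{ki}+u_{kj})\,(z_{kj}-z_{ki}),\qquad \sigma(s)=\frac1{1+e^{-s}}. \tag{2}$$

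These are Eqs. (3) and (4) of Ceylan et al. (2021). We write $\mathbf f(\theta)$ for the vector of training flows.

The true parameter $\theta$ is assumed *generic*: the numbers $e^{u_{ki}}$ and $z_{ki}$ are algebraically independent over $\mathbb Q$. This excludes only a set of measure zero. An *exact fit* is any real $\tilde\theta$, generic or not, with $\mathbf f(\tilde\theta)=\mathbf f(\theta)$.

The *symmetries* are generated by permuting channels and adding a constant to some $\mathbf z_k$. If $G$ is bipartite with classes $A$ and $B$, they also include the *shifts*, which add a constant to $\mathbf u_k$ on $A$ and subtract it on $B$. A connected graph is *identifiable* if there are finitely many exact fits up to symmetries.

We *normalise* a parameter by applying a symmetry that makes all $\mathbf z_k$ vanish at a chosen node, and also all $\mathbf u_k$ if $G$ is bipartite. The number of free coordinates is then

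$$N=2K(n-1)\ \text{ if $G$ is bipartite},\qquad N=2K(n-1)+K\ \text{ otherwise}.$$

The flows and their derivatives are rational functions over $\mathbb Q$ of the $e^{u_{ki}}$ and $z_{ki}$. Hence the Jacobian of $\mathbf f$ has the same rank $r(G)$ at all generic parameters, and no larger rank elsewhere. This rank equals the transcendence degree of $\mathbf f(\theta)$ over $\mathbb Q$.

By the standard argument of Asimow & Roth (1978), a connected graph is identifiable if and only if $r(G)=N$. Indeed, if $r(G)=N$, the normalised flow map is generically finite. Otherwise the constant rank theorem gives a curve of normalised exact fits.

## 5. Bipartite Training Graphs

Let $G$ be bipartite, with edges oriented from $A$ to $B$. Put $x_{ki}=-u_{ki}$ on $A$ and $x_{ki}=u_{ki}$ on $B$, and write $(\nabla\mathbf x)_{ij}=x_j-x_i$. Products of edge vectors are taken entrywise. With $\mathbf g_k=\sigma(\nabla\mathbf x_k)$ and $\mathbf g_k'=\sigma'(\nabla\mathbf x_k)$, the flow is $\sum_k\mathbf g_k\nabla\mathbf z_k$. We use two linear maps:

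$$J(\alpha,\zeta)=\sum_k\bigl(\mathbf g_k'\,\nabla\mathbf z_k\,\nabla\alpha_k+\mathbf g_k\nabla\zeta_k\bigr),\qquad S(\zeta)=\sum_k\mathbf g_k\nabla\zeta_k. \tag{3}$$

The map $J$ is the Jacobian of the flow, with velocities $\alpha_k$ for $\mathbf x_k$ and $\zeta_k$ for $\mathbf z_k$. The map $S$ is its restriction to the potentials. It is also the Jacobian of the auxiliary map $\sum_k\log(1+e^{\nabla\mathbf x_k})$, with $\zeta_k$ now read as the velocity of $\mathbf x_k$. This second reading drives the proof.

### 5.1. Dependent Edges Contain a Fixed Edge

For a partition $\mathcal P$, let $\mathbb C^{\mathcal P}\subseteq\mathbb C^V$ consist of the vectors that are constant on each part. Let $\mathcal P$ refine $\mathcal Q$, and let $F\subseteq E$. Write $J_F$ and $S_F$ for the maps in Eq. (3), restricted to $\alpha_k\in\mathbb C^{\mathcal Q}$ and $\zeta_k\in\mathbb C^{\mathcal P}$ and to the rows in $F$.

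**Lemma 1.** *Let $\theta$ be generic.*

*(i) If $S_F$ is not onto $\mathbb C^F$, there is an edge $e\in F$ with $(\nabla\zeta_k)_e=0$ for all $k$ and all $\zeta\in\ker S_F$.*

*(ii) If $J_F$ is not onto $\mathbb C^F$, there is an edge $e\in F$ with $(\nabla\alpha_k)_e=0$ for all $k$ and all $(\alpha,\zeta)\in\ker J_F$.*

*Proof.* Let $M$ be the map in question. Removing rows only enlarges the kernel, so we may assume that $F$ is a minimal dependent set of rows. All edge vectors are now restricted to $F$. Put

$$W=\operatorname{im}M(\theta),\qquad H=\operatorname{span}_{\mathbb C}(W\cap\mathbb Q^F).$$

For a kernel vector, let $\xi_k$ denote $\zeta_k$ in case (i) and $\alpha_k$ in case (ii).

*Step 1: $\mathbf g_k\nabla\xi_k\in H$ for every kernel vector and every $k$.*

In both cases $M$ is the derivative of a holomorphic map restricted to an affine space through $\theta$, and $\xi_k$ is the velocity of $\mathbf x_k$. The rank is maximal at $\theta$, hence constant nearby. By the constant rank theorem, the kernel vector is tangent to a holomorphic arc $\theta(s)$ in a fibre of this map, with $\theta(0)=\theta$. The theorem also shows that the local image is a manifold, whose tangent space at the common value is $\operatorname{im}M(\theta(s))$. Thus $\operatorname{im}M(\theta(s))=W$ along the arc. In particular,

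$$\mathbf g_k(s)\,\nabla\zeta\in W\qquad\text{for all }\zeta\in\mathbb C^{\mathcal P}. \tag{4}$$

Fix $k$. Let $Z\subseteq(\mathbb C^*)^V$ be the Zariski closure of the arc $\mathbf t(s)=e^{\mathbf x_k(s)}$. It is irreducible. For an edge $e=ij$ put $\phi_e=1+t_j/t_i$, which is nonzero at $\mathbf t(0)$. The gate on $e$ is $t_j/(t_i+t_j)$, so Eq. (4) is an algebraic condition and holds on a dense open subset of $Z$.

Since $\mathbb C^{\mathcal Q}\subseteq\mathbb C^{\mathcal P}$, the ratios $t_v/t_w$ within a part of $\mathcal P$ are constant on $Z$. Hence $d\log\mathbf t$ takes values in $\mathbb C^{\mathcal P}$. Moreover,

$$d\log\phi_e=\frac{t_j}{t_i+t_j}\,(d\log t_j-d\log t_i).$$

So the vector of forms $(d\log\phi_e)_{e\in F}$ on $Z$ takes values in $W$.

The $\phi_e$ generate a finitely generated, torsion-free subgroup of $\mathbb C(Z)^*/\mathbb C^*$. Choose monomials $\psi_1,\dots,\psi_m$ in the $\phi_e$ that form a basis of it. Then there are integer vectors $\mathbf n_l$ with

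$$(d\log\phi_e)_{e\in F}=\sum_l\mathbf n_l\,d\log\psi_l. \tag{5}$$

The forms $d\log\psi_l$ are linearly independent over $\mathbb C$. To see this, take the residues of a nontrivial relation along the prime divisors of a normal projective model of $Z$. They give a linear system with integer coefficients and a nonzero solution, hence a nonzero integer solution. The corresponding monomial in the $\psi_l$ has no zeros or poles and is constant, which is impossible for a basis.

Every linear functional that vanishes on $W$ therefore vanishes on each $\mathbf n_l$. So $\mathbf n_l\in H$. Evaluating Eq. (5) along the arc at $s=0$ gives $\mathbf g_k\nabla\xi_k\in H$.

*Step 2: every node $v$ incident with $F$ has a nonzero vector $\chi_v\in\mathbb Q^F$ that annihilates $H$ and is supported on edges at $v$.*

Append a rational basis of $H$ to the columns of $M$. The maximal minors of the resulting matrix, of size $|F|$, vanish at the generic point $\theta$. They therefore vanish at all parameter values. So every real parameter has a unit vector that annihilates both $H$ and the columns of $M$ at that parameter.

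Now let $u_{kv}\to-\infty$ for all $k$, keeping the other parameters fixed. The rows of $M$ at $v$ tend to zero. The other rows do not change, and they are independent by the minimality of $F$. A limit point of the unit vectors is thus supported on edges at $v$, and it annihilates $H$. These conditions are linear over $\mathbb Q$, so they have a nonzero rational solution.

*Step 3: the vectors $\chi_v$ fix an edge.*

Draw an arc $v\to w$ whenever $\chi_v(vw)\ne0$. Every node incident with $F$ has an outgoing arc. Choose a strongly connected component $U$ of this digraph that no arc leaves. Then $|U|\ge2$. By Steps 1 and 2, for each $k$,

$$\sum_{w\in U}\chi_v(vw)\,\sigma(u_{kv}+u_{kw})\,(\xi_{kv}-\xi_{kw})=0\qquad(v\in U), \tag{6}$$

where $\chi_v(vw)=0$ if $vw\notin F$. We show that all solutions are constant on $U$.

Order $U$ as $v_1,\dots,v_h$ so that each node after the first has an arc to an earlier node. Consider Eq. (6) with $U$ replaced by $\{v_1,\dots,v_s\}$. Let $L_s$ be its matrix with the row and column of $v_1$ removed, and put $\det L_1=1$. As $\varepsilon=e^{u_{kv_s}}\to0$, the last row of $L_s$ is $O(\varepsilon)$. The other rows tend to those of $L_{s-1}$, extended by a zero. Therefore

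$$\det L_s=\varepsilon\Bigl(\sum_{l<s}\chi_{v_s}(v_sv_l)\,e^{u_{kv_l}}\Bigr)\det L_{s-1}+O(\varepsilon^2).$$

The sum in parentheses is a nonzero polynomial. By induction, $\det L_h$ is a nonzero rational function over $\mathbb Q$ of $e^{\mathbf u_k}$, so it does not vanish at $\theta$.

Thus every $\xi_k$ is constant on $U$. The set $U$ does not depend on $k$ or on the kernel vector, so any arc inside $U$ gives the required edge. □

### 5.2. The Rank of the Jacobian

The next theorem shows that counting parameters gives the exact answer.

**Theorem 1.** *For every $K\ge1$ and every bipartite graph $G$,*

$$r(G)=\min_{\mathcal P}\ \bigl\{|E(\mathcal P)|+2K(n-|\mathcal P|)\bigr\}.$$

*In particular, a connected bipartite graph is identifiable if and only if it has $2K$ edge-disjoint spanning trees.*

*Proof.* Let $\mathcal K\subseteq\mathbb C^{2Kn}$ be the kernel of the unrestricted Jacobian $J$ at $\theta$.

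For any partition $\mathcal P$, the velocities that are constant on its parts form a space of dimension $2K|\mathcal P|$. Only the rows in $E(\mathcal P)$ constrain them. Hence $\dim\mathcal K\ge2K|\mathcal P|-|E(\mathcal P)|$, which gives the upper bound on $r(G)$.

For the lower bound, let $E_1$ be the set of edges on which every $\nabla\alpha_k$ vanishes for all $(\alpha,\zeta)\in\mathcal K$. Let $E_0\subseteq E_1$ be the set on which every $\nabla\zeta_k$ vanishes as well. Let $\mathcal Q$ and $\mathcal P$ be the partitions into connected components of $(V,E_1)$ and $(V,E_0)$. Then $\mathcal P$ refines $\mathcal Q$, and all elements of $\mathcal K$ satisfy $\alpha_k\in\mathbb C^{\mathcal Q}$ and $\zeta_k\in\mathbb C^{\mathcal P}$.

Take $F=E\setminus E_1$. The kernel of $J_F$ contains $\mathcal K$. If $J_F$ were not onto, Lemma 1(ii) would give an edge of $F$ that belongs to $E_1$. So it is onto, and

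$$|E\setminus E_1|\le K|\mathcal P|+K|\mathcal Q|-\dim\mathcal K.$$

Next take $F=E_1\setminus E_0$. On these edges $\nabla\alpha_k=0$, so $\zeta\in\ker S_F$ for every $(\alpha,\zeta)\in\mathcal K$. If $S_F$ were not onto, Lemma 1(i) would give an edge of $F$ that belongs to $E_0$. So it is onto. Its kernel contains $(\mathbb C^{\mathcal Q})^K$, and hence

$$|E_1\setminus E_0|\le K|\mathcal P|-K|\mathcal Q|.$$

Adding the two bounds gives $|E(\mathcal P)|\le|E\setminus E_0|\le2K|\mathcal P|-\dim\mathcal K$. Since $r(G)=2Kn-\dim\mathcal K$, this is the lower bound. The last claim follows from Sec. 2 and the criterion $r(G)=N$. □

The theorem also says which predictions are determined when the whole graph is not identifiable.

**Corollary 1.** *Let $G$ be bipartite, and let $i\in A$ and $j\in B$ be non-adjacent. If $i$ and $j$ lie in a common $2K$-tree-connected subgraph of $G$, then the exact fits predict only finitely many values for $f^{(ij)}$. Otherwise their predictions fill an interval around the true value. The two cases can be told apart in polynomial time.*

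*Proof.* By Theorem 1 and Eq. (1), $r$ is the rank function of the matroid of unions of $2K$ forests. By the description of its circuits, the first case holds exactly when $r(G+ij)=r(G)$.

In that case $f^{(ij)}$ is algebraic over the training flows. It satisfies a polynomial identity whose leading coefficient is a function of $\mathbf f$ that does not vanish identically, and hence not at $\mathbf f(\theta)$. All predictions of exact fits are roots of the resulting polynomial.

In the other case, some real kernel vector of $J$ changes $f^{(ij)}$ to first order. It is tangent to a curve of exact fits by the constant rank theorem. □

## 6. General Training Graphs

Odd cycles remove the shift symmetry. Let $b(G)$ be the least number of edges whose deletion makes $G$ bipartite.

**Theorem 2.** *Every identifiable graph is $K$-tree-connected. If $G$ is $4K$-tree-connected, then*

$$r(G)=2K(n-1)+\min\{K,b(G)\},$$

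*so $G$ is identifiable if and only if $b(G)=0$ or $b(G)\ge K$.*

*Proof.* Keep $\mathbf u$ fixed and move each $\mathbf z_k$ by a vector that is constant on the parts of $\mathcal P$. At least $K|\mathcal P|-|E(\mathcal P)|$ dimensions of these motions preserve the flows, and only $K$ dimensions are symmetries. This proves the first claim.

Now let $G$ be $4K$-tree-connected. We first find a bipartite spanning subgraph that is $2K$-tree-connected. Choose a partition with the fewest parts such that each part is spanned by such a subgraph, allowing single nodes.

Suppose that there are $q\ge2$ parts. Swap the two colour classes in each part independently with probability $1/2$. At least $4K(q-1)$ edges join different parts, so for some outcome at least $2K(q-1)$ of them join opposite colours. These edges form a multigraph on the parts.

In this multigraph take a minimal set $X$ of at least two parts that spans at least $2K(|X|-1)$ edges. By minimality, the multigraph on $X$ satisfies the partition condition of Sec. 2 and is $2K$-tree-connected. We can therefore merge the parts in $X$, a contradiction. So $q=1$.

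Let $A,B$ be the resulting colour classes. By Theorem 1, the rows of the edges between them have rank $2K(n-1)$. Their kernel consists of the translations of the $\mathbf z_k$ and the shifts. There are at least $b(G)$ other edges. On such an edge $e=ij$, shifting channel $k$ at rate $c_k$ changes the flow at rate

$$\pm2\sum_k c_k\,q_e(\mathbf u_k,\mathbf z_k),\qquad q_e(\mathbf u,\mathbf z)=\sigma'(u_i+u_j)(z_j-z_i).$$

The functions $q_e$ are linearly independent, because they have distinct poles. So the matrix of their values at $K$ independent generic points has full rank. This gives the lower bound on $r(G)$.

For the upper bound, deleting $b(G)$ edges leaves a bipartite graph, of rank at most $2K(n-1)$. Also $r(G)\le2K(n-1)+K$ always holds. □

## 7. Unique and Stable Recovery

Identifiability allows finitely many inequivalent fits, and these do occur. In a bipartite graph with a cut node and $K\ge2$, one can permute the channels on one side of that node, after using translations and shifts to match the parameters there. We now give a condition that excludes all ambiguity.

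### 7.1. Recovering the Neighbourhood of a Node

With $a_{kj}=e^{-u_{kj}}$, the flow from a node $v$ to a neighbour $j$ is $\sum_k(z_{kj}-\eta_k)/(1+\tau_ka_{kj})$, where $\tau_k=a_{kv}$ and $\eta_k=z_{kv}$. The next lemma shows that these flows determine their summands if the neighbours' parameters carry no information about $v$.

**Lemma 2.** *Let $D\ge\max\{2K+1,4\}$, and let $\mathbb F\subset\mathbb C$ be a countable algebraically closed field. For $k\le K$, let $\mathbf a_k,\mathbf z_k,\tilde{\mathbf a}_k,\tilde{\mathbf z}_k\in\mathbb F^D$. Assume that the entries of all $\mathbf a_k$ and $\mathbf z_k$ are algebraically independent over $\mathbb Q$, and that each $\tilde{\mathbf a}_k$ has distinct nonzero entries. Let the $2K$ numbers $\tau_k,\eta_k$ be algebraically independent over $\mathbb F$. Suppose that for some $\tilde\tau_k,\tilde\eta_k\in\mathbb C$,*

$$\mathbf y:=\sum_k\frac{\mathbf z_k-\eta_k}{1+\tau_k\mathbf a_k}=\sum_k\frac{\tilde{\mathbf z}_k-\tilde\eta_k}{1+\tilde\tau_k\tilde{\mathbf a}_k}, \tag{7}$$

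*with all operations entrywise. Then, after permuting the channels on the right, $\tilde\tau_k\tilde{\mathbf a}_k=\tau_k\mathbf a_k$ and $\tilde{\mathbf z}_k-\tilde\eta_k=\mathbf z_k-\eta_k$ for all $k$.*

*Proof.* *Step 1: a generic normal vector.* Put $\mathbf c_k=1/(1+\tau_k\mathbf a_k)=-\partial\mathbf y/\partial\eta_k$ and $\mathbf d_k=\partial\mathbf y/\partial\tau_k$. The entries of these $2K$ vectors are algebraically independent over $\mathbb Q(\tau,\eta)$. The vector $\dot{\mathbf c}_k=\partial\mathbf c_k/\partial\tau_k$ is not parallel to $\mathbf c_k$ and depends only on $\tau_k$ and $\mathbf a_k$. Since $D\ge2K+1$, the $2K$ vectors remain linearly independent when any one $\dot{\mathbf c}_k$ is added.

As $\tau$ and $\eta$ vary, the first sum in Eq. (7) parametrises a variety $Y$ over $\mathbb F$ of dimension $2K$, with generic point $\mathbf y$. The second sum parametrises an irreducible variety over $\mathbb F$ of dimension at most $2K$ that contains $\mathbf y$. The two varieties are therefore equal.

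Choose $\omega$ generic over $\mathbb F(\tau,\eta)$ among the vectors annihilating the tangent space of $Y$ at its smooth point $\mathbf y$. Define

$$R_{\mathbf a,\mathbf w}(\rho)=\sum_{j=1}^D\frac{\omega_jw_j}{1+\rho a_j},\qquad P_{\mathbf a}=R_{\mathbf a,\mathbf 1}.$$

Differentiating both parametrisations in their $\eta$ variables gives $P_{\mathbf a_k}(\tau_k)=P_{\tilde{\mathbf a}_k}(\tilde\tau_k)=0$. Also $\omega\cdot\dot{\mathbf c}_k\ne0$, so the equation $\omega\cdot\mathbf d_k=0$ can be solved for $\eta_k$. Thus $\tau$ and $\eta$ are algebraic over $\mathbb F(\omega)$.

The field $\mathbb F(\tau,\eta,\omega)$ has transcendence degree $2K+(D-2K)=D$ over $\mathbb F$. Hence the entries of $\omega$ are algebraically independent over $\mathbb F$. Pairing Eq. (7) with $\omega$ gives

$$\sum_kR_{\mathbf a_k,\mathbf z_k}(\tau_k)=\sum_kR_{\tilde{\mathbf a}_k,\tilde{\mathbf z}_k}(\tilde\tau_k). \tag{8}$$

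*Step 2: the roots of $P_{\mathbf a}$.* Let $\mathbf a\in\mathbb F^D$ have distinct nonzero entries. The coefficients of the numerator of $P_{\mathbf a}$ are an invertible linear transform of $\omega$. So the numerator is a generic polynomial of degree $D-1$. Its splitting field is ramified over $\omega$-space exactly along the irreducible discriminant hypersurface $\Delta_{\mathbf a}$. The inertia groups there are generated by transpositions, and together they generate the full symmetric group.

The hypersurface $\Delta_{\mathbf a}$ is projectively dual to the rational normal curve $\rho\mapsto1/(1+\rho\mathbf a)$. This curve is the entrywise inverse of the projective line spanned by $\mathbf 1$ and $\mathbf a$. By biduality,

$$\Delta_{\mathbf a}=\Delta_{\tilde{\mathbf a}}\iff\tilde{\mathbf a}=\mu(\mathbf a+\beta)\ \text{ for some }\mu,\beta\in\mathbb F,\ \mu\ne0. \tag{9}$$

We also need the following fact about $\mathbf w\in\mathbb F^D$.

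$(\ast)$ If $R_{\mathbf a,\mathbf w}$ takes the same value at two distinct roots of $P_{\mathbf a}$, then $\mathbf w=\kappa+m/\mathbf a$ for some $\kappa,m\in\mathbb F$. Its value at every root is then $m\sum_j\omega_j/a_j$.

To prove it, call the roots $\rho,\rho'$ and put $\mathbf c(\rho)=1/(1+\rho\mathbf a)$. Over $\mathbb F(\rho,\rho')$, the vector $\omega$ is generic subject to annihilating $\mathbf c(\rho)$ and $\mathbf c(\rho')$. So $\mathbf w\,(\mathbf c(\rho)-\mathbf c(\rho'))$ lies in the span of these two vectors. Multiplying by $(1+\rho\mathbf a)(1+\rho'\mathbf a)$ gives $\mathbf w\mathbf a\in\operatorname{span}(\mathbf 1,\mathbf a)$. The stated value follows from $\mathbf c(\rho)/\mathbf a=1/\mathbf a-\rho\,\mathbf c(\rho)$.

By genericity, $(\ast)$ shows that $R_{\mathbf a_k,\mathbf z_k}$ takes distinct values at distinct roots. By Eq. (9), the hypersurfaces $\Delta_{\mathbf a_k}$ are distinct.

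*Step 3: matching the channels.* Work in the compositum of all $2K$ splitting fields over $\mathbb F(\omega)$. Let $\Gamma_k$ be generated by the inertia groups over $\Delta_{\mathbf a_k}$. It induces every permutation of the roots of $P_{\mathbf a_k}$, and it fixes the roots belonging to any other discriminant.

The group $\Gamma_k$ moves the $k$th term on the left of Eq. (8) and no other term there. It must therefore move some term on the right. Hence the $K$ discriminants on the left all occur on the right. After a permutation, $\tilde{\mathbf a}_k=\mu_k(\mathbf a_k+\beta_k)$ for every $k$, and the difference of the two $k$th terms is fixed by $\Gamma_k$.

Drop the index $k$ and put $\rho=\mu\tilde\tau/(1+\mu\beta\tilde\tau)$. This is well defined because $\tilde\tau$ is transcendental over $\mathbb F$. Then

$$\frac1{1+\tilde\tau\tilde{\mathbf a}}=\frac{1-\beta\rho}{1+\rho\mathbf a}=\frac{1+\beta/\mathbf a}{1+\rho\mathbf a}-\frac\beta{\mathbf a}.$$

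So $\rho$ is a root of $P_{\mathbf a}$, and the difference of the two terms equals

$$R_{\mathbf a,\mathbf z}(\tau)-R_{\mathbf a,(1+\beta/\mathbf a)\tilde{\mathbf z}}(\rho)+\beta\sum_j\omega_j\tilde z_j/a_j. \tag{10}$$

There are at least three roots. If $\rho\ne\tau$, some element of $\Gamma$ would fix $\rho$ and move $\tau$, changing the value of Eq. (10). Hence $\rho=\tau$. Invariance and $(\ast)$ now give

$$\mathbf z-(1+\beta/\mathbf a)\,\tilde{\mathbf z}=\kappa+m/\mathbf a.$$

With $\gamma=m-\beta\kappa$, Eq. (10) becomes

$$\sum_j\omega_j\,\frac{m+\beta\tilde z_j}{a_j}=\sum_j\omega_j\,\frac{\beta z_j+\gamma}{a_j+\beta}.$$

These differences sum to zero over the channels. Since $\omega$ is generic over $\mathbb F$,

$$\sum_k\frac{\beta_kz_{kj}+\gamma_k}{a_{kj}+\beta_k}=0\qquad(j=1,\dots,D).$$

Suppose that some $\beta_k\ne0$. Then the $D$ entries of $\mathbf z_k$ lie in the field generated by the remaining entries of the $\mathbf a_l,\mathbf z_l$ and the $2K$ numbers $\beta_l,\gamma_l$. This contradicts algebraic independence, because $D>2K$.

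So all $\beta_k$ vanish. The vectors $1/\mathbf a_k$ are linearly independent, so all $m_k=\gamma_k$ vanish too. We obtain $\tilde\tau_k\tilde{\mathbf a}_k=\tau_k\mathbf a_k$ and $\tilde{\mathbf z}_k=\mathbf z_k-\kappa_k$. Finally, Eq. (7) and the independence of the $\mathbf c_k$ give $\tilde\eta_k=\eta_k-\kappa_k$. □

### 7.2. Recovering All Representations

**Theorem 3.** *Let $G$ have minimum degree at least four. Suppose that for every node $v$, the graph $G-v$ is identifiable, and is bipartite only if $G$ is. Let $\theta$ be generic. Then every exact fit equals $\theta$ up to symmetries.*

*Moreover, there are $C,\varepsilon_0>0$, depending on $G$ and $\theta$, with the following property. If $\tilde\theta$ is real and $\|\mathbf f(\tilde\theta)-\mathbf f(\theta)\|\le\varepsilon\le\varepsilon_0$, then some symmetry takes $\tilde\theta$ to within $C\varepsilon$ of $\theta$.*

*Proof.* Every node $v$ has degree at least $2K+1$. Otherwise, delete one of its neighbours. The remaining graph has a nonzero kernel vector supported on $v$, so it is not identifiable.

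Let $\tilde\theta$ be an exact fit and fix $v$. The graphs $G$ and $G-v$ have the same symmetries, so we may normalise $\tilde\theta$ at a node of $G-v$. Let $\mathbb F$ be the algebraic closure of the field generated by the true values $a_{kw},z_{kw}$ with $w\ne v$.

The flows on $G-v$ lie in $\mathbb F$. They are rational functions of the free coordinates $\tilde a_{kw},\tilde z_{kw}$ with $w\ne v$. By identifiability, their transcendence degree equals the number of these coordinates. So the coordinates are algebraically independent over $\mathbb Q$, and they lie in $\mathbb F$. The true parameters of $v$ are algebraically independent over $\mathbb F$.

Lemma 2 therefore applies to the edges at $v$. It gives a permutation $\pi_v$ such that, for every neighbour $j$ and $l=\pi_v(k)$,

$$\tilde u_{lv}+\tilde u_{lj}=u_{kv}+u_{kj},\qquad\tilde z_{lj}-\tilde z_{lv}=z_{kj}-z_{kv}.$$

These identities do not depend on the normalisation. The $K$ numbers $u_{kv}+u_{kj}$ are distinct, so adjacent nodes have the same permutation. As $G$ is connected, one permutation serves all nodes. After applying it, each $\tilde{\mathbf z}_k-\mathbf z_k$ is constant, and each $\tilde{\mathbf u}_k-\mathbf u_k$ sums to zero on every edge. Hence $\tilde\theta$ and $\theta$ differ by a symmetry.

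For stability, consider the flow map on normalised complex parameters $(a,z)$ with $a_{ki}\ne0$ and $1+a_{ki}a_{kj}\ne0$ on the edges. We have just shown that $G$ is identifiable, so this map is generically finite. It is therefore a finite unramified covering over a dense smooth Zariski-open subset, defined over $\mathbb Q$, of the closure of its image. This subset contains $\mathbf f(\theta)$.

Consequently, for small $\varepsilon$, every normalised parameter whose flow is within $\varepsilon$ of $\mathbf f(\theta)$ is within $O(\varepsilon)$ of one of the finitely many complex fits. The parameters with $a>0$ and $z$ real form a closed subset. So a real parameter can only be that close to a real exact fit, and the first part applies. □

Note that the second claim covers noisy observations. If the noise has norm at most $\varepsilon/2$, it applies to every parameter that fits the observations at least as well as $\theta$ in that norm. Such a parameter predicts held-out flows with error $O(\varepsilon)$. In the bipartite case this refers to flows between the two classes.

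## 8. Graph Topology and Overfitting

The theorems give explicit conditions in terms of connectivity.

**Corollary 2.** *The conclusions of Theorem 3 hold for every $(4K+1)$-connected bipartite graph. They also hold for every $(8K+1)$-connected graph with $b(G-v)\ge K$ for all $v$. There is a $(4K-1)$-connected bipartite graph that is not identifiable.*

*Proof.* After deleting a node, the graph is $2K$-tree-connected in the first case and $4K$-tree-connected in the second. Apply Theorems 1, 2 and 3. The complete bipartite graph with $4K-1$ nodes in each class has $(4K-1)^2<2K(8K-3)$ edges, too few for $2K$ spanning trees. □

Next consider random training splits. The *strength* of a connected network is $s=\min|E(\mathcal P)|/(|\mathcal P|-1)$, over partitions with at least two parts.

**Corollary 3.** *Put each edge of a bipartite network of strength $s$ into the training set independently with probability $p$. Let $0<\delta<1$ and suppose that $ps\ge9\delta^{-2}\ln n$. With probability $1-O(1/n)$, the training graph is identifiable for all $K\le(1-\delta)ps/2$ and for no $K>(1+\delta)ps/2$.*

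*Proof.* Karger (1999, Theorem 2.1) shows that if every cut has expected size at least $9\delta^{-2}\ln n$, then with probability $1-O(1/n)$ all cuts lie within a factor $1\pm\delta$ of their expectations. Every cut of the network has at least $s$ edges, so this applies. Each $|E(\mathcal P)|$ is half a sum of cut sizes. Hence the training graph has strength between $(1-\delta)ps$ and $(1+\delta)ps$. Apply Theorem 1. □

Finally, we return to the hypothesis of Ceylan et al. (2021). Let $K\ge2$ and $D\ge4K+1$. A $D$-regular, $D$-connected bipartite graph has clustering coefficient zero, and it gives unique and stable recovery.

For comparison, take $q\ge3$ copies of the complete graph on $D+1$ nodes and delete one edge from each. Join the copies in a ring by $q$ edges, so that the graph is again $D$-regular. Its global clustering coefficient is $1-6/(D(D+1))$. But $q<K(q-1)$, so it is not identifiable by Theorem 2.

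At equal degree, then, a triangle-free graph can determine the representations while a graph with clustering close to one does not. For exact fits, the relevant measure of sparsity is the number of edge-disjoint spanning trees.

## 9. Conclusions

For generic flows from the logistic gated gradient model, we have characterised the identifiable bipartite training graphs in every dimension. We have also determined which held-out flows between their two classes are fixed up to finitely many values. The criterion can be checked before training, and it gives the largest dimension that the graph supports. Under the node deletion condition of Theorem 3, recovery is unique up to symmetries and locally stable.

The results leave three questions open. For non-bipartite graphs we have no exact criterion, because Lemma 1 relies on writing $u_i+u_j$ as a difference. The condition for uniqueness is sufficient and is not claimed to be necessary. Finally, our results concern what the data determine. They give no uniform bound on the stability constant, and no guarantee that a particular optimiser finds the fit.
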